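\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rr}{\mathrm{r}}

\title{A short proof of Lanczos restart recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the Lanczos process for a hermitian matrix completes $m+k$ steps in
exact arithmetic. Frommer, Kahl, Lippert and Rittich showed that $k$ steps of a
second process, started at the Lanczos vector $v_{m+1}$, have the same
coefficients as $k$ steps for a tridiagonal matrix of order at most $2k+1$.
This theorem is what makes their 2-norm error bounds for rational matrix
functions cheap to evaluate. We prove it in a few lines, by multiplying the
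formulas of the small process by one matrix with orthonormal columns. The proof
needs no Krylov subspace inclusions, no projector and no uniqueness lemma, and
it treats all $m$ and $k$ at once. Of the first process it uses only the
three-term recurrence and the orthonormality of at most $2k+1$ consecutive
vectors.
\end{abstract}

\section{Introduction}

This paper is about the theorem behind the error bounds of Frommer, Kahl,
Lippert and Rittich \cite{FKLR} for Lanczos approximations. Its role is easiest
to see for a linear system
\[
  Ax=b
\]
with $A\in\C^{n\times n}$ hermitian and positive definite. Let $x_m$ be the
$m$-th conjugate gradient iterate for the initial guess zero, and let
$v_1,v_2,\ldots$ be the Lanczos vectors for $A$ and $v_1=b/\|b\|$. The residual
$r_m=b-Ax_m$ is a multiple of $v_{m+1}$, so that
\[
  \|A^{-1}b-x_m\|^2=\|r_m\|^2\cdot v_{m+1}^HA^{-2}v_{m+1}.
\]
The quadrature theory of Golub and Meurant \cite{GM} bounds this quadratic form
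from below and, given a positive lower bound on the spectrum of $A$, from above.
In \cite{FKLR} the same is done for approximations to $f(A)b$, where
$f(t)=\sum_i\omega_i/(t-\sigma_i)$ with $\omega_i\ge0$ and $\sigma_i\le0$.

The input for these quadrature rules is the tridiagonal matrix from $k$ steps of
a Lanczos process started at $v_{m+1}$. Running that process would take $k$
additional products with $A$. The main theorem of \cite{FKLR}, called
\emph{Lanczos restart recovery}, avoids them: for any hermitian $A$, once the
original process has completed $m+k$ steps, the required matrix can be obtained
from a diagonal block of order at most $2k+1$ of the original tridiagonal
matrix. The theorem was announced in \cite{FKLR11} and was later applied to
Stieltjes functions in \cite{FS}; see also the survey \cite{Survey}.

Our contribution is a simpler proof of this theorem. The proof in \cite{FKLR}
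starts from the large process, reduces it in several stages to a small matrix
identity, and then identifies that identity by a uniqueness lemma. We start
from the small process and multiply its defining formulas by a matrix $W$ of
consecutive Lanczos vectors. The resulting formulas are the definition of the
large process, so nothing is left to identify. Section~\ref{sec:lanczos} fixes
notation, section~\ref{sec:recovery} contains the proof, and
section~\ref{sec:comparison} relates it to earlier work. Arithmetic is exact
unless stated otherwise, and $\|\cdot\|$ is the 2-norm.

\section{Lanczos process}\label{sec:lanczos}

Let $A$ be hermitian and $\|v_1\|=1$. With $v_0=0$ and $\beta_0=0$, step
$j=1,2,\ldots$ of the Lanczos process is
\begin{equation}\label{eq:step}
\begin{aligned}
  w_j&=Av_j-\beta_{j-1}v_{j-1}, &\qquad \alpha_j&=v_j^Hw_j,\\
  \beta_j&=\|w_j-\alpha_jv_j\|, & v_{j+1}&=(w_j-\alpha_jv_j)/\beta_j.
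\end{aligned}
\end{equation}
If $\beta_j=0$, the process stops. Otherwise we say that it \emph{completes}
step $j$. The only fact we take from the literature is the textbook one that the
$v_j$ are orthonormal and the $\alpha_j$ are real; see
\cite[section~6.6]{Saad}. Rearranging a completed step $i$ gives the three-term
recurrence
\begin{equation}\label{eq:three}
  Av_i=\beta_{i-1}v_{i-1}+\alpha_iv_i+\beta_iv_{i+1}.
\end{equation}
We write $V_j=[v_1|\cdots|v_j]$ and let $T_j$ be the symmetric tridiagonal matrix
with diagonal $\alpha_1,\ldots,\alpha_j$ and off-diagonal
$\beta_1,\ldots,\beta_{j-1}$. Appending the row $(0,\ldots,0,\beta_j)$ to $T_j$
gives $\overline T_j$. In this notation, \eqref{eq:three} for $i\le j$ is the
\emph{Lanczos relation} $AV_j=V_{j+1}\overline T_j$.

\section{Lanczos restart recovery}\label{sec:recovery}

Fix $m\ge0$ and $k\ge1$. Assume that the \emph{primary} process, the one for $A$
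and $v_1$, completes $m+k$ steps, so that $V_{m+k+1}$ and $T_{m+k+1}$ are
defined. Put
\[
  J=\{\,i\ge1 : |i-(m+1)|\le k\,\}.
\]
Let $\hat T$ be the block of $T_{m+k+1}$ with rows and columns in $J$, and let
$W$ be the matrix with columns $v_i$, $i\in J$. We keep the labels $i\in J$ for
the coordinates of $\C^J$ and for its unit vectors $e_i$. Thus
\[
  We_i=v_i,\qquad W^HW=I.
\]
(Counted from the top, $e_{m+1}$ is unit vector number $k+1$ if $m\ge k$, and
number $m+1$ otherwise. These are the two cases in the statement of
\cite{FKLR}.)

Two further processes are to be compared. The \emph{restarted} process is
\eqref{eq:step} for $A$ with starting vector $v_{m+1}$, and its quantities carry
a superscript $\rr$. The \emph{local} process is \eqref{eq:step} for $\hat T$
with starting vector $e_{m+1}$, and its vectors and coefficients carry a hat.

\begin{theorem}[{\cite[Theorem 4.1]{FKLR}}]\label{thm:main}
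Let $A$ be hermitian and let the primary process complete $m+k$ steps. Let
\[
  \hat T\hat V_k=\hat V_{k+1}\widetilde{\overline T}_k
\]
be the Lanczos relation for $k$ steps of the local process. Then the restarted
process completes $k$ steps, and
\[
  \overline T^{\,\rr}_k=\widetilde{\overline T}_k,\qquad
  V^{\rr}_{k+1}=W\hat V_{k+1}.
\]
\end{theorem}

\begin{proof}
For $i\in J$ with $|i-(m+1)|<k$, the recurrence \eqref{eq:three} reads
$AWe_i=W\hat Te_i$. Since $\hat T$ is tridiagonal, each local step widens the
support by at most one index on either side, so $\hat v_j$ is a combination of
the $e_i$ with $|i-(m+1)|<j$. Hence
\begin{equation}\label{eq:key}
  AW\hat v_j=W\hat T\hat v_j\qquad\text{for } j=1,\ldots,k.
\end{equation}
Put $u_j=W\hat v_j$ and $z_j=W\hat w_j$. By \eqref{eq:key} and $W^HW=I$, the
formulas of local step $j\le k$ become
\[
\begin{aligned}
  z_j&=Au_j-\hat\beta_{j-1}u_{j-1}, &\qquad \hat\alpha_j&=u_j^Hz_j,\\
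  \hat\beta_j&=\|z_j-\hat\alpha_ju_j\|, &
  u_{j+1}&=(z_j-\hat\alpha_ju_j)/\hat\beta_j.
\end{aligned}
\]
This is \eqref{eq:step} for $A$, with $u_0=0$ and $u_1=v_{m+1}$, which is the
definition of the restarted process.
\end{proof}

The $k$ local steps cost $\mathcal O(k^2)$ operations, whatever the size of $A$.
They only read the columns $i$ of $\hat T$ with $|i-(m+1)|<k$. In particular
$\alpha_{m+k+1}$ is never used, and $\overline T^{\,\rr}_k$ is available at the
end of primary step $m+k$.

\begin{remark}\label{rem:nostop}
Like the statement in \cite{FKLR}, the theorem presupposes that the local process
completes $k$ steps. It always does, because the off-diagonal entries of $\hat T$
are positive. Let $c_j$ be entry $m+j$ of $\hat v_j$, so that $c_1=1$, and
suppose $c_j>0$ for some $j\le k$. Both $\hat v_j$ and $\hat v_{j-1}$ vanish
beyond index $m+j$, so entry $m+j+1$ of $\hat w_j-\hat\alpha_j\hat v_j$ equals
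$\beta_{m+j}c_j>0$. Hence $\hat\beta_j>0$ and $c_{j+1}>0$.
\end{remark}

\section{Comparison with existing proofs}\label{sec:comparison}

The closest earlier argument is the original one in \cite[section~4]{FKLR}. It is
written out for $m\ge k$ and has five stages.
\begin{enumerate}
\item An inclusion of Krylov subspaces gives an expansion
  $V^{\rr}_{k+1}=V_{m+k+1}Q_{k+1}$ in the full primary basis, where $Q_{k+1}$ has
  orthonormal columns.
\item A second inclusion allows the projector $V_{m+k+1}V_{m+k+1}^H$ to be
  inserted in the restarted Lanczos relation. This yields
  $T_{m+k+1}Q_k=Q_{k+1}\overline T^{\,\rr}_k$.
\item An induction gives the sparsity pattern of $Q_{k+1}$.
\item Zero rows are deleted to obtain a relation for $\hat T$.
\item A separate lemma on the uniqueness of Lanczos relations identifies this
  relation as that of the local process.
\end{enumerate}
Our proof keeps the observation of stage~3, that the support grows by at most one
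index on either side per step; the credit for it in this setting belongs to
\cite{FKLR}. The other four stages disappear. The vectors $W\hat v_j$ are
constructed in the range of $W$, so there is nothing to expand, project or
truncate. They satisfy the formulas \eqref{eq:step} themselves, so no uniqueness
lemma is needed. The proof does not even use that the restarted or the local
vectors are orthogonal.

The tools are familiar from other settings. The invariance of the Lanczos process
under a unitary change of basis is classical, and running Lanczos steps on
coordinate vectors is the device behind $s$-step methods; see, e.g., \cite{CD}.
The locality of the first Lanczos coefficients underlies the recursion method of
Haydock, Heine and Kelly \cite{HHK}. That viewpoint suggests another route to the
theorem: show that $v_{m+1}^HA^jv_{m+1}=e_{m+1}^H\hat T^je_{m+1}$ for $j\le2k$,
and then use that these moments determine the Lanczos coefficients. This needs
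the same locality argument as our proof, and a theorem on moments in addition.

In the language of orthogonal polynomials, restarting at $v_{m+1}$ multiplies the
spectral measure by the square of its $m$-th orthonormal polynomial. Gautschi and
Li \cite{GL} compute the recurrence coefficients of such measures by shifted QR
steps, and Chowdhury and Mahapatra \cite{CM} treat general polynomial changes of
the starting vector by Christoffel transforms. Our proof uses neither technique.
An Arnoldi analogue of restart recovery appears in \cite{FS}. For that paper we
rely on the account in \cite{Survey}; the detailed comparison above is with
\cite{FKLR} only.

Finally, the two proofs differ in their assumptions. It is stressed in
\cite{FKLR} that the method should depend on local orthogonality only, yet
stages~1 and~2 use the orthonormality of all $m+k+1$ primary vectors. Our proof
involves only the columns of $W$. It also shows what remains true when these
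columns satisfy the hypotheses only approximately.

\begin{proposition}\label{prop:local}
Let $A\in\C^{n\times n}$, let $W$ have arbitrary columns $v_i\in\C^n$, $i\in J$,
and let $\hat T$ be any real symmetric tridiagonal matrix indexed by $J$ with
positive off-diagonal entries. Let $F$ arise from $AW-W\hat T$ by setting the
columns with $|i-(m+1)|=k$ to zero. Perform $k$ steps of the local process in
exact arithmetic and put $U_j=W\hat V_j$. Then the first column of $U_{k+1}$ is
$v_{m+1}$, and
\[
  \|AU_k-U_{k+1}\widetilde{\overline T}_k\|\le\|F\|,\qquad
  \|U_{k+1}^HU_{k+1}-I\|\le\|W^HW-I\|.
\]
\end{proposition}

\begin{proof}
The $k$ steps exist by the argument of Remark~\ref{rem:nostop}, and
$W\hat v_1=v_{m+1}$. The rows of $\hat V_k$ with $|i-(m+1)|=k$ vanish, so
\[
  AU_k-U_{k+1}\widetilde{\overline T}_k=(AW-W\hat T)\hat V_k=F\hat V_k.
\]
Since $\hat V_{k+1}$ has orthonormal columns,
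\[
  U_{k+1}^HU_{k+1}-I=\hat V_{k+1}^H(W^HW-I)\hat V_{k+1}.
\]
Now take norms and use $\|\hat V_k\|=\|\hat V_{k+1}\|=1$.
\end{proof}

\section{Conclusions}

Lanczos restart recovery follows from two facts about the matrix $W$ of primary
vectors around $v_{m+1}$. It preserves inner products, and it turns
multiplication by $\hat T$ into multiplication by $A$ on every vector that the
first $k$ local steps multiply. This gives the full theorem of \cite{FKLR}
directly from the definition of the Lanczos process. The same argument shows that
an exact local process amplifies neither the residual of the recurrence nor the
loss of orthogonality among the columns of $W$. We have not analyzed rounding
errors in the local process, nor their effect on the quadrature bounds.

\end{document}
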